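\documentclass[review, english]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel,mathrsfs,amsmath,amssymb,amsthm,enumitem,appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\begin{frontmatter}

\title{\textsc{Linear Conjugate Processes with Scalar Shocks}:\\ What One, Two and Three Draws per Cycle Identify}
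\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conjugate process is observed through draws from a hidden distribution that changes randomly from cycle to cycle. We ask whether a fixed number of draws per cycle determines the law of the hidden sequence, within the class of sequences that are linear in bounded, iid, scalar shocks. The filter is summable and has infinite support; it need not be causal or invertible, and no rank condition is imposed. In latent dimension one we list all pairs of distinct laws that one draw per cycle fails to separate. They form five families, built from \textsc{arma}(1,1), hyperbolic and Lorentzian filters. With two conditionally independent draws, the only ambiguity left is the direction of time for a hyperbolic secant or cosecant filter. With three there is none. In latent dimension three or more, one draw always suffices.
\end{abstract}

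\end{frontmatter}

\section{Introduction}

A distribution that changes from one day to the next is never seen directly. What is seen is a handful of values drawn from it. Horta and Ziegelmann~\cite{HZ} formalize this situation through a stationary sequence $(\xi_t)$ of random probability measures and an observable process $(X_\tau)$ satisfying
\begin{equation}\label{eq:conj}
\Prob[X_\tau\in B\mid(\xi_s)]=\xi_t(B),\qquad \tau\in[t,t+1).
\end{equation}
They call the pair a \emph{conjugate process}, and call it \emph{cyclic--independent} when different cycles $[t,t+1)$ are independent given $(\xi_s)$. They estimate the mean, the dimension and the principal directions of $(\xi_t)$. They also point out that adding cycles does not suffice to recover the random coefficients $W_t$ of $\xi_t$ along those directions. Yet their risk forecasts rest on a linear time series model for these very coefficients.

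This leaves a basic question open. If the latent path cannot be recovered, do the data at least determine its law? Since \eqref{eq:conj} allows $X_\tau$ to be constant over a cycle, only one draw per cycle can be counted upon. Such data give no direct access even to the variance of $\xi_t(B)$, so whatever is learned must come from dependence across cycles.

We answer the question within the class of linear processes $W_t=\sum_{s\in\Z}a_{t-s}u_s$, where the shocks are iid and bounded, the filter $a$ is summable with infinite support, and both are unknown. One draw per cycle determines the law of $(W_t)$ except in five families, and Theorem~\ref{thm:one} describes the indistinguishable pairs exactly. Typical exceptional filters are
\[
\rho^t\,\mathbb{I}_{[t\ge0]},\qquad \frac1{\cosh c(t-t_0)},\qquad \frac1{\cosh^2c(t-t_0)},\qquad \frac{\mathbb{I}_{[t\ne0]}}{\sinh ct},\qquad \frac1{(t-t_0)^2+c^2},
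\]
with $t_0$ real. Two conditionally independent draws remove every ambiguity but one, and three remove all of them (Theorem~\ref{thm:two}). When the same scalar shocks move $\xi_t$ in three or more directions, a single draw is enough (Theorem~\ref{thm:dim}). The exceptions matter in the original setting: the \textsc{ar}(1) example of~\cite{HZ} is not identified by one draw per cycle, whereas the \textsc{arma}(1,2) filter fitted there to financial data is.

For a non--Gaussian linear process observed without error, uniqueness of the representation is classical. See Lii and Rosenblatt~\cite{LR}, Findley~\cite{F} and Cheng~\cite{C90,C92}, and Gouri\'eroux and Zako\"ian~\cite{GZ} for heavy tails. The closest work on unknown noise that we are aware of is that of Gassiat et al.~\cite{GLL}, extended by H\"alv\"a et al.~\cite{H}, who use dependence between coordinates to remove an additive noise that is independent of the signal. That independence fails here, since the conditional variance of $\mathbb{I}_{[X_t\in B]}$ is a function of $\xi_t(B)$. Bathia et al.~\cite{BYZ} deal with noise in curve time series by discarding the autocovariance at lag zero. In effect we determine what is lost when the diagonal terms are discarded at every order. At second order, the confusion between a noisy \textsc{ar}(1) and an \textsc{arma}(1,1) process is well known; see Granger and Morris~\cite{GM}. When the $\xi_t$ are independent, no fixed number of draws identifies all latent laws, as the sharp bounds of Vandermeulen and Scott~\cite{VS} show.

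The identities behind the hyperbolic exceptions are close relatives of the cyclic identities for elliptic functions of Khare and Sukhatme~\cite{KS} and Khare et al.~\cite{KLS}, and we verify them by residues, as in the latter paper. Our main work is the converse. Starting from an arbitrary summable sequence, we show that a failure of identification forces the filter to be of \textsc{arma} type or a quotient of exponential polynomials, and then that such a quotient lives on a curve and has at most two poles.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:id} states the classification. Section~\ref{sec:ex} revisits the example of~\cite{HZ}, and Section~\ref{sec:app} derives consistent forecasts of tail probabilities. Background is collected in Appendix~\ref{sec:back}, and the results of the main text are proved in Appendix~\ref{sec:proofs}.

\section{Formalism and basic properties}\label{sec:form}

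Cycles are indexed by $t\in\Z$. All latent processes below, including the competitors of a given one, satisfy the following condition.

\begin{description}
\item[Assumption L] \emph{One has $\xi_t=\bar\xi+\sum_{s\in\Z}u_s\nu_{t-s}$, where $\bar\xi$ is a probability measure, the $\nu_t$ are signed measures with summable total variations, and the $u_s$ are iid copies of a bounded, centered, nondegenerate real random variable $u$.}
\end{description}

Boundedness is natural here, because $\xi_t$ must be a probability measure. The \emph{latent dimension} $d$ is the dimension of the span of the $\nu_t$. An \emph{$r$--sample} is an array $(X_{it}:1\le i\le r,\ t\in\Z)$ whose entries are independent given $(\xi_s)$, with $X_{it}$ distributed as $\xi_t$. Every cyclic--independent conjugate process supplies a $1$--sample.

Both the example and the application in~\cite{HZ} have $d=1$. In that case
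\begin{equation}\label{eq:scalar}
\xi_t=\bar\xi+W_t\,\nu,\qquad W_t=\sum_{s\in\Z}a_{t-s}u_s,
\end{equation}
with $\nu\neq0$ and a real sequence $0\ne a\in\ell^1(\Z)$. We call $(a,u)$ a \emph{model}. A second model is always written $(b,v)$, and $\kappa_k$ and $\kappa_k'$ denote the $k$--th cumulants of $u$ and $v$. For a multiset $T$ of $k\ge1$ integers, put
\begin{equation}\label{eq:Lambda}
a_T(s):=\prod_{t\in T}a_{t+s},\qquad \Lambda(T):=\kappa_k\sum_{s\in\Z}a_T(s)-\kappa_k'\sum_{s\in\Z}b_T(s).
\end{equation}
The two models are \emph{$r$--equivalent} if $\Lambda(T)=0$ whenever no integer occurs in $T$ more than $r$ times.

\begin{lemma}\label{lem:obs}
Two processes of the form \eqref{eq:scalar} with the same $\bar\xi$ and $\nu$ have equally distributed $r$--samples if and only if their models are $r$--equivalent.
\end{lemma}

Let $z$ be the shift, $(za)_t=a_{t+1}$. A \emph{copy} of $(a,u)$ is a model $(\gamma z^na,v)$ with $n\in\Z$, $\gamma\ne0$ real and $\gamma v\eqd u$. The next statement is the classical uniqueness theorem, in the case of bounded shocks.

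\begin{lemma}\label{lem:copy}
Two models give the same law to $(W_t)$ if and only if they are copies of each other.
\end{lemma}

A model is \emph{identified by $r$ draws} if it is $r$--equivalent only to its copies. When $a$ has just $n$ nonzero terms, an $r$--sample depends on $u$ only through $\kappa_2,\dots,\kappa_{rn}$, so the law of $u$ is in general not identified for any $r$. We therefore take $a$ to have infinite support. No such restriction is placed on $b$.

\section{Identification}\label{sec:id}

\subsection{One draw per cycle}

In the list below $m$ is a positive integer, coefficients that are not mentioned vanish, and conditions involving $k$ are required for all $k\ge2$. Parameters are real unless stated otherwise, and no denominator is allowed to vanish.

\begin{theorem}\label{thm:one}
Let $a$ have infinite support. The models $(a,u)$ and $(b,v)$ are $1$--equivalent if and only if either they are copies of each other or, after replacing each by a copy and possibly reversing time in both, one of the following holds.
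\begin{enumerate}[label={(\textit{\roman*})}]
\item $a_0=\lambda$, $b_0=\lambda'$ and $a_{mt}=b_{mt}=\rho^t$ for $t\ge1$, where $0<|\rho|<1$ and
\[
\kappa_k\big[\lambda+(1-\lambda)\rho^k\big]=\kappa_k'\big[\lambda'+(1-\lambda')\rho^k\big].
\]
\item For $t\in\Z$,
\[
a_{mt}=\frac{\rho^t}{1-\lambda q^t},\qquad b_{mt}=\frac{\rho^t}{1-\lambda'q^t},
\]
where $0<|q|<|\rho|<1$, $\lambda\lambda'\ne0$ and $\Lambda(\{m,2m,\dots,km\})=0$.
\item For $t\in\Z$ and $0\le i<m$,
\[
a_{mt+i}=\rho^tF_i(q^t),\qquad b_{mt+i}=\gamma\rho^tF_i(w_1w_2q^t).
\]
Here $0<|q|<1$, and the rational functions $F_0,\dots,F_{m-1}$ have between them exactly two poles $w_1,w_2$ in $\CC\setminus\{0\}$, counted with multiplicity. Either $\rho^2=\gamma=1$, or $\rho^2=q$ and $\gamma^2=w_1w_2$. Complex parameters are allowed, provided $a$ and $b$ are real and summable. Finally $u\eqd v$, and $u$ is symmetric unless $\rho=1$.
\item $a_{mt}=b_{mt}=\rho^t/(1-\rho^{2t})$ for $t\ne0$, where $0<|\rho|<1$; the values $a_0$ and $b_0$ are arbitrary; and $u\eqd v$ is symmetric.
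\item For $t\in\Z$,
\[
a_{mt}=\frac{\rho^t}{(t-w_1)(t-w_2)},\qquad b_{mt}=\frac{\rho^t}{(t+h-w_1)(t+h-w_2)},
\]
where $\rho=\pm1$, the numbers $w_1,w_2$ are real or complex conjugate, $u$ is symmetric if $\rho=-1$, and
\[
\frac{\kappa_k}{\sin\pi w_1\,\sin\pi w_2}=\frac{\kappa_k'}{\sin\pi(w_1-h)\,\sin\pi(w_2-h)}.
\]
\end{enumerate}
In particular $b$ has infinite support as well.
\end{theorem}

Family (\textit{iii}) contains the filter $a_t=\cosh^{-2}c(t-t_0)$ paired with $b_t=a_{-t}$. For this filter one draw per cycle cannot reveal the direction of time, whatever the law of the shocks.

\begin{remark}
Nothing was lost by fixing $\bar\xi$ and $\nu$ in Lemma~\ref{lem:obs}. Its proof shows that a $1$--sample determines $\bar\xi$ and the measures $\kappa_k\sum_sa_T(s)\,\nu^{\otimes k}$, for sets $T$ of size $k$. If $a$ has infinite support these are not all zero, for otherwise $(a,u)$ would be $1$--equivalent to a model whose filter has a single nonzero term. Hence $\nu$ is determined up to a factor, which can be absorbed in the filter.
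\end{remark}

A sequence is \emph{of \textsc{arma} type} if some nonzero polynomial in $z$ maps it to a finitely supported sequence. This includes the noncausal and noninvertible \textsc{arma} filters.

\begin{corollary}\label{cor:arma}
Let $a$ have infinite support, and suppose that it vanishes on a half--line or is of \textsc{arma} type. Unless $\sum_ta_tx^t$ has the form $x^n(c_0+c_1x^m)/(1-\rho x^m)$, the model $(a,u)$ is identified by one draw, for every $u$.
\end{corollary}

\subsection{More draws, or more dimensions}

\begin{theorem}\label{thm:two}
Let $a$ have infinite support.
\begin{enumerate}[label={(\textit{\roman*})}]
\item The models $(a,u)$ and $(b,v)$ are $2$--equivalent if and only if either they are copies of each other or, after replacing each by a copy, $u\eqd v$ is symmetric, $a$ is supported on some $m\Z$, and
\[
a_{mt}=\frac1{\rho^{-t}-\lambda\rho^t},\qquad b_t=a_{-t},\qquad 0<|\rho|<1,\quad\lambda\neq0.
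\]
\item The model $(a,u)$ is identified by three draws.
\end{enumerate}
\end{theorem}

The pair in item (\textit{i}) has two different latent laws unless $|\lambda|$ is an integer power of $|\rho|$. The number three is therefore sharp.

\begin{theorem}\label{thm:dim}
Let Assumption~L hold with $3\le d\le\infty$ and with $\nu_t\ne0$ for infinitely many $t$. Then every latent process that satisfies Assumption~L and has the same $1$--sample law has the same law as $(\xi_t)$.
\end{theorem}

We do not list the exceptions for $d=2$, and we make no claim about processes driven by several shocks per cycle.

\section{An example}\label{sec:ex}

In the example of~\cite[Section 4]{HZ}, the measure $\xi_t$ has density $\frac12+W_t(\frac12-|x|)$ on $[-1,1]$, which is legitimate whenever $|W_t|\le1$. The simulations there use $W_t=\frac12W_{t-1}+u_t$ with $u$ uniform on $[-\frac12,\frac12]$.

Let $V$ and $V'$ be independent copies of $\sum_{n\ge1}\pm4^{-n}$, with independent fair signs. Separating odd and even binary digits gives $u\eqd V+V'/2$. Put $v:=V+V'$ and
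\[
W_t':=\tfrac12v_t+\sum_{n\ge1}2^{-n}v_{t-n}.
\]
Since $|v|\le2/3$ we have $|W_t'|\le1$, so $W_t'$ also defines a sequence of densities. Moreover $\kappa_k=(1+2^{-k})\kappa_k(V)$ and $\kappa_k'=2\kappa_k(V)$. This is family (\textit{i}) with $\rho=\lambda'=1/2$ and $\lambda=1$.

If $X_\tau$ is held constant over each cycle, the two observable continuous--time processes therefore have the same law. The latent variances, however, are $1/9$ and $7/90$. No procedure based only on cyclic independence and Assumption~L can estimate this variance consistently under both models. The simulations in~\cite{HZ} use independent draws within a cycle, and Theorem~\ref{thm:two} shows that two such draws already restore identification.

\section{Application to risk forecasting}\label{sec:app}

The filter fitted to intraday returns in~\cite[Table 1]{HZ} has generating function $(1-0.6470x-0.1276x^2)/(1-0.9706x)$, in lowest terms. By Corollary~\ref{cor:arma}, a latent process with this filter and bounded shocks is identified within our class, however strongly the returns of a single day depend on each other.

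Identification leads to consistent forecasts by a standard minimum distance argument. Fix a Borel set $B$, say the losses beyond a threshold, and write the tail probability of cycle $t$ as $\pi_t:=\xi_t(B)=\bar\pi+\sum_sa_{t-s}u_s$. We observe $Y_t:=\mathbb{I}_{[X_{1t}\in B]}$ for $1\le t\le n$. Given a summable envelope $\bar a$, let $\Theta$ be the set of triples $\vartheta=(\bar\pi,a,\text{law of }u)$ such that $|a_t|\le\bar a_t$, $\E u=0$, $|u|\le1$ and $0\le\pi_0\le1$. Enumerate the finite sets of positive integers as $T_1,T_2,\dots$. Let $\widehat\mu_i$ be the sample average of $\prod_{t\in T_i}Y_{t+s}$ over the available $s$, or zero if there is none, and let $\widehat\vartheta_n$ be a measurable minimizer over $\Theta$ of
\[
\sum_{i\ge1}2^{-i}\Big|\widehat\mu_i-\E_\vartheta\prod_{t\in T_i}\pi_t\Big|.
\]

\begin{corollary}\label{cor:est}
Suppose that the true triple lies in $\Theta$, that $a$ has infinite support, and that $(a,u)$ is identified by one draw. Then, almost surely, the law of $(\pi_t)$ under $\widehat\vartheta_n$ converges weakly to the true one. For each fixed $l$ the same holds for the conditional law of $\pi_{l+1}$ given any value of $(Y_1,\dots,Y_l)$ of positive probability.
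\end{corollary}

Thus one indicator per day yields the whole predictive distribution of the next day's tail probability, and not only its mean. We do not obtain a rate of convergence.

\newpage
\begin{appendices}
\numberwithin{equation}{section}

\section{Background}\label{sec:back}

Let $R:=\CC[z,z^{-1}]$ act on two--sided complex sequences. The sequences annihilated by a nonzero element of $R$ form the ring $\sP$ of \emph{exponential polynomials} $\sum_ip_i(s)\lambda_i^s$; we call the $\lambda_i$ their \emph{roots}. An element of $\sP$ is zero if it tends to zero at both ends, or if it decays faster than every exponential at one end. By the Skolem--Mahler--Lech theorem, the zero set of a nonzero element of $\sP$ is the union of a finite set and finitely many two--sided arithmetic progressions, and it is finite if no ratio of two distinct roots is a root of unity. See Everest et al.~\cite{EPSW}.

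Let $\sQ$ be the ring of sequences that agree off a finite set with some $E'/E$, where $E,E'\in\sP$ and $E$ has finitely many zeros. An element of $\sQ$ that vanishes on a half--line has finite support. This gives the following fact.
\begin{itemize}
\item[(Q)] \emph{If $y\in\sQ$ tends to zero at both ends and agrees with an element of $\sP$ on a half--line, then $y$ has finite support.}
\end{itemize}

For $0<|q|<1$ let $\theta(w):=\prod_{n\ge0}(1-q^nw)(1-q^{n+1}/w)$. This function has simple zeros on $q^\Z$ and satisfies $\theta(qw)=-\theta(w)/w$. We write $\equiv$ for equality in $\CC^*/q^\Z$. By Abel's theorem, a nonzero meromorphic function on $\CC^*$ with $\Omega(qw)=\alpha\Omega(w)$ has as many zeros as poles modulo $q^\Z$, and the product of its zeros divided by the product of its poles is $\equiv\alpha$.

We also use elementary facts on closed subgroups of $\CC\times(\CC^*)^n$; see Borel~\cite{B}. There are countably many of them. Each is the product of $\{0\}$ or $\CC$ with a diagonalizable group, and its characters extend to any larger one. A one--dimensional quotient of such a group has identity component $\CC$ or $\CC^*$. The Zariski closure of a subsemigroup is a subgroup.

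Call an even integer $k$ \emph{good} if $\kappa_k\kappa_k'\kappa_{2k}\kappa_{2k}'\ne0$.

\begin{lemma}\label{lem:cum}
\begin{enumerate}[label={(\textit{\roman*})}]
\item A relation $\sum_i(c_i\gamma_i^k\kappa_k+c_i'\gamma_i^k\kappa_k')=0$, with finitely many complex constants, that holds for all large $k$ holds for all $k\ge2$.
\item There are infinitely many good integers.
\item Let $g$ be an element of a group such that $g^k=1$ for all large $k$ with $\kappa_k\ne0$. Then $g^2=1$, and $u$ is symmetric unless $g=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\E e^{xu}$ is entire of exponential type. Hadamard's factorization gives $\kappa_k=-(k-1)!\sum_\zeta\zeta^{-k}$ for $k\ge2$, the sum running over its zeros. There are zeros because $\kappa_2>0$.

The relation in (\textit{i}) thus reads $\sum_\mu c_\mu\mu^k=0$, where the nonzero numbers $\mu$ are distinct, accumulate only at $0$, and satisfy $\sum|c_\mu\mu^2|<\infty$. If it holds for large $k$, then $\sum_\mu c_\mu\mu^2/(1-\mu x)$ is a polynomial, so every $c_\mu$ vanishes.

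For (\textit{ii}), Dirichlet's theorem gives arbitrarily large even $k$ such that $\zeta^k$ has argument close to $0$ for all zeros $\zeta$ of least modulus, for $u$ and for $v$. These zeros dominate the sums of orders $k$ and $2k$.

In (\textit{iii}) the element $g$ has finite order. If $\gamma$ is a root of unity of that order, then $(1-\gamma^k)\kappa_k=0$ for large $k$, hence for all $k\ge2$. Taking $k=2$ gives $\gamma=\pm1$, and $\gamma=-1$ forces the odd cumulants to vanish.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{The two basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
For distinct draws, the mixed moments of the indicators $\mathbb{I}_{[X_{it}\in B_{it}]}$ equal those of the variables $\xi_t(B_{it})$. So do their joint cumulants, and these determine the law of the sample. For $k\ge2$ draws, taken in a multiset $T$ of cycles, the joint cumulant is $\kappa_k\sum_sa_T(s)\prod\nu(B_{it})$.
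\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Copies clearly have the same law. Suppose the models are not copies. We prove more than is needed: \emph{$\Lambda$ is nonzero on some multiset of size $k$, for all large good $k$ in Case~1 below and for infinitely many $k$ in Case~2.}

\emph{Case 1: $b$ is not proportional to a shift of $a$.} If $\Lambda$ vanishes on all multisets of a good size $k$, then $\kappa_k\sum_s\langle y,z^sa\rangle^k=\kappa_k'\sum_s\langle y,z^sb\rangle^k$ for $y=a$ and for $y=b$, with the $\ell^2$ inner product. Hence
\[
\sum_s\langle a,z^sa\rangle^k\sum_s\langle b,z^sb\rangle^k=\Big(\sum_s\langle a,z^sb\rangle^k\Big)^2.
\]
If this held for infinitely many even $k$, taking $k$--th roots would give $\|a\|_2\|b\|_2=\max_s|\langle a,z^sb\rangle|$. This is the excluded case of equality in the Cauchy--Schwarz inequality.

\emph{Case 2: $b$ is proportional to a shift of $a$.} Passing to a copy, we take $b=a$. Then $\kappa_k\ne\kappa_k'$ for infinitely many $k$, by Lemma~\ref{lem:cum}, while $\sum_s\langle a,z^sa\rangle^k\sim\|a\|_2^{2k}$ is nonzero for large $k$.
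\end{proof}

\subsection{Sufficiency in Theorems~\ref{thm:one} and~\ref{thm:two}}

Let $|T|=k\ge2$. Except in family (\textit{iii}), both sums in \eqref{eq:Lambda} vanish unless $T$ lies in one class modulo $m$, so there we may take $m=1$.

In family (\textit{i}), for a set $T$ with $\min T=0$,
\begin{equation}\label{eq:ar}
\sum_sa_T(s)=\rho^{\sum_{t\in T}t}\Big(\lambda+\frac{\rho^k}{1-\rho^k}\Big).
\end{equation}
So the stated condition is necessary and sufficient for these filters.

In family (\textit{ii}) we have $a_T(s)=\rho^{ks+\sum_{t\in T}t}H_T(\lambda q^s)$, where $H_T(w):=\prod_{t\in T}(1-q^tw)^{-1}$. For $T\subset J:=\{1,\dots,n\}$, the ratio $H_T/H_J$ is a polynomial of degree at most $n-k$. The $n-k+1$ functions $H_I$, with $I\subset J$ an interval of size $k$, are linearly independent, as their poles show. So they span all the $H_T$, and $\Lambda(T)$ is a linear combination of the numbers $\Lambda(I)=0$.

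In family (\textit{iii}) put $\lambda:=w_1w_2$. If $\lambda\equiv1$ the models are copies, so suppose $\lambda\not\equiv1$. When $\kappa_k\ne0$ there is an integer $n$ with $\rho^k=q^n$ and $\gamma^k=\lambda^n$. Splitting $s$ into classes modulo $m$ writes $\Lambda(T)$ as a linear combination of sums
\begin{equation}\label{eq:H}
\sum_s\big[H(q^s)-H(\lambda q^s)\big],\qquad H(w)=w^n\prod F_i(q^tw),
\end{equation}
the product being over $k$ distinct pairs $(i,t)$. The function $H$ vanishes at $0$ and $\infty$ because $a$ is summable. The order of a pole of $H$ is at most the number of the points $w_1,w_2$ congruent to it. These poles are therefore cancelled by the zeros of
\[
\Omega(w):=\frac{\theta(w/w_1)\,\theta(w/w_2)}{\theta(w)\,\theta(w/\lambda)}=\Omega(qw).
\]
The residues of $\Omega\,dw/w$ on $q^\Z$ and on $\lambda q^\Z$ are nonzero and opposite. The residue theorem for $\Omega H\,dw/w$ on expanding annuli shows that \eqref{eq:H} is zero.

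The same argument covers the pair in Theorem~\ref{thm:two}. Take $F_0(w)=1/(1-w/w_1)$, $q=\rho^2$ and $\gamma=w_2=w_1$, which gives $b_t=-a_{-t}$. Now $\Omega$ has a double zero, so each factor of $H$ may occur twice.

In family (\textit{iv}), $\Lambda(T)=\kappa_k(a_0-b_0)\sum_{t\in T}\prod_{t'\in T\setminus\{t\}}a_{t'-t}$. For odd $k$ we have $\kappa_k=0$. For even $k$ the sum is minus the sum of all residues of the rational form $w^{k/2-1}\prod_{t\in T}\rho^t(1-\rho^{2t}w)^{-1}\,dw$, so it is zero.

In family (\textit{v}) only orders with $\rho^k=1$ matter. The stated condition says precisely that, for a suitable constant $c$, the function
\begin{equation}\label{eq:cot}
\Omega(w):=\pi\kappa_k\cot\pi w-\pi\kappa_k'\cot\pi(w-h)-c
\end{equation}
vanishes at $w_1$ and $w_2$, doubly if they are congruent modulo $\Z$. The residue theorem for $\Omega(w)\prod_{t\in T}[(w+t-w_1)(w+t-w_2)]^{-1}$ then gives $\Lambda(T)=0$. \qed

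\subsection{Necessity: a locality property}

From here to the end of Section~\ref{sec:end}, the two models are $r$--equivalent for some $r\ge1$, they are not copies, and at least one filter has infinite support. In Case~2 above we take $b=a$. Write $x_T:=(a_T,b_T)$, and multiply pairs coordinatewise.

\begin{lemma}\label{lem:local}
There are $j\ge3$ and $c>0$ with the following property. On the span $\mathbf M$ of the $x_T$, with $T$ a set of size $j$, there is an injective $R$--linear map $\iota\colon\mathbf M\to R^2$ such that $\iota(x_T)$ involves only powers $z^n$ with $\operatorname{dist}(n,T)\le c$.
\end{lemma}

\begin{proof}
Choose $k\ge6$ as in the proof of Lemma~\ref{lem:copy}, and let $j:=\lfloor k/2\rfloor$. Let $\mu\ge1$ be the largest integer such that $\Lambda$ vanishes on all multisets of size $k$ with multiplicities at most $\mu$. In this proof $T$ and $T'$ denote multisets of sizes $j$ and $k-j$ with multiplicities at most $\mu$. For $|z|=1$ let $\hat y(z):=\sum_sy(s)z^{-s}$, and put
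\[
[x_T,x_{T'}]:=\kappa_k\,\hat a_T\,\overline{\hat a_{T'}}-\kappa_k'\,\hat b_T\,\overline{\hat b_{T'}}=\sum_n\Lambda\big(T\cup(T'+n)\big)z^n,
\]
where the union adds multiplicities. This pairing is $R$--linear in its first argument. It is a Laurent polynomial with exponents in $T-T'$, since the other terms vanish by the choice of $\mu$.

The pairing is not identically zero. Indeed, take a multiset of size $k$ with multiplicities at most $\mu+1$ on which $\Lambda\ne0$, sort it, and deal its elements alternately to $T'$ and $T$.

Suppose that two vectors $\hat x_{T_1}(z),\hat x_{T_2}(z)\in\CC^2$ are independent at some $z$. Then we are in Case~1, so $k=2j$ and $\kappa_k\kappa_k'\ne0$. The Laurent polynomial $\det([x_{T_i},x_{T_l}])_{i,l}$ is nonzero at that point, so the two vectors are independent for all but finitely many $z$. Hence $\iota(x):=([x,x_{T_1}],[x,x_{T_2}])$ is injective.

Otherwise the vectors $\hat x_T(z)$ are proportional at each $z$. Choose $T_0,T'$ with $[x_{T_0},x_{T'}]\ne0$. For all but finitely many $z$, every $\hat x(z)$ is a multiple of $\hat x_{T_0}(z)$, so $\iota(x):=([x,x_{T'}],0)$ is injective.
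\end{proof}

Let $\mathbf N$ be a submodule of $\mathbf M$. Taking a left inverse of $\iota$ over the field $\CC(z)$ and clearing denominators, we get an $R$--linear map $\sigma\colon R^2\to\mathbf N$ and $0\ne\Delta\in R$ with $\sigma\iota=\Delta$ on $\mathbf N$. Write $M_i$ for the span of the $a_T$ over sets of size $i$. Taking $\mathbf N=\mathbf M$, we obtain $\phi_1,\phi_2\in M_j$ such that
\begin{equation}\label{eq:local}
\Delta a_T\in\operatorname{span}\{z^n\phi_i:\ i=1,2,\ \operatorname{dist}(n,T)\le c\}
\end{equation}
for every set $T$ of size $j$.

\begin{lemma}\label{lem:cluster}
Let $e=Pa$ with $P\in R$, and let $I$ be the set of exponents of $P$. If the support of $e$ is unbounded above, then so is that of $ea_T\in M_{j-1}$, for some set $T$ of size $j-2$ disjoint from $I$. The same holds with ``below'' in place of ``above''.
\end{lemma}

\begin{proof}
Otherwise $ea_T$ vanishes on a right half--line for every set $T$ of size $j-1$ disjoint from $I$. Let $\mathbf N$ be generated by the corresponding pairs $(Px_{\{0\}})x_T$. The analogue of \eqref{eq:local} for $\mathbf N$ has $\phi_1,\phi_2$ vanishing on a right half--line. So for $T$ to the right of $I$, the sequence $\Delta(ea_T)$ vanishes on a right half--line that does not depend on $T$. By backward recursion so does $ea_T$. But we can pick $s$ in that half--line with $e(s)\ne0$, and then $T$ to the right of $I$ with $a_T(s)\ne0$.
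\end{proof}

\subsection{A dichotomy}

\begin{proposition}\label{prop:dich}
Each of the filters $a$ and $b$ is of \textsc{arma} type or belongs to $\sQ$.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $a$, and we may assume its support is infinite. Let $g\in M_{j-1}$ and $e\in M_1$. For large $|N|$ the product $H_N:=g\cdot z^Ne$ lies in $M_j$, and \eqref{eq:local} gives
\begin{equation}\label{eq:split}
\Delta H_N=\alpha_N+z^N\beta_N,\qquad\alpha_N,\beta_N\in\sF.
\end{equation}
Here $\sF$ is spanned by finitely many shifts of $\phi_1,\phi_2$ and does not depend on $N$. As $\sF$ is a finite--dimensional space of sequences tending to zero, there are $C,L$ such that, for large $|N|$,
\begin{equation}\label{eq:norm}
\|\alpha_N\|_\infty+\|\beta_N\|_\infty\le C\max_{|s|\le L}\big(|H_N(s)|+|H_N(s-N)|\big).
\end{equation}
In particular $\alpha_N,\beta_N\to0$. We take $L$ larger than the order of the recurrence $\Delta$.

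Call an ideal $\sN$ of the algebra $\ell^\infty(\Z)$ \emph{admissible} if $z\sN=\sN$, it contains the finitely supported sequences, and it contains a nonzero element of $M_1=Ra$. The intersection of two admissible ideals is admissible. The image of $M_1$ in $\ell^\infty/\sN$ has a finite dimension $\delta(\sN)$. The image of $M_j$ is then finite--dimensional too, so $QM_j\subset\sN$ for some nonzero $Q\in R$.

\medskip\noindent\emph{First alternative: $\delta(\sN)$ is unbounded.} Let $\ell$ be a linear functional on $\ell^\infty$, not necessarily continuous, that vanishes on an admissible ideal. Put $E_\ell(s):=\ell(z^sa)$. These sequences form a shift--invariant subspace $\sY\subset\sP$ of infinite dimension.

Take $e=a$ in \eqref{eq:split}, evaluate at $s$, and apply $\ell$ in the variable $N$. If $\beta_N=\sum_ic_i(N)\psi_i$ in a basis of $\sF$, the last term becomes $\sum_i\ell(c_i\cdot z^s\psi_i)$, which as a sequence in $s$ is annihilated by $Q$. Hence
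\begin{equation}\label{eq:gE}
\Delta(gE)\in\sF+\sP\qquad\text{for all }E\in\sY.
\end{equation}
It follows that $gE\in\sP$ for all $E$ in a subspace of $\sY$ of finite codimension.

The space $\sY$ is spanned by sequences $s^i\lambda^s$. It thus has a shift--invariant subspace $\sY'$ of infinite dimension in which either no two distinct roots differ by a root of unity, or every element is a periodic sequence times one fixed $\lambda^s$. In the first case a nonzero $E\in\sY'$ with $gE\in\sP$ has finitely many zeros, so $g\in\sQ$. In the second case $gE\in\sP$ implies $gE=0$, because $\lambda^{-s}gE$ tends to zero. Evaluations at distinct integers are linearly independent on $\sY'$, since a relation among them would be a recurrence satisfied by all of $\sY'$. So $g$ has finite support. In both cases $M_{j-1}\subset\sQ$.

By Lemma~\ref{lem:cluster} some $g\in M_{j-1}$ has infinite support. Take a pure exponential $E$ in \eqref{eq:gE}, and write $\Delta(gE)=\phi+E'$ with $\phi\in M_j$ and $E'\in\sP$. Then $\phi\in\sQ$, and $\phi$ has infinite support, by (Q) applied to $g$.

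Choose a progression on which, off a finite set, $\phi$ has no zeros and each $(j-1)$--fold subproduct of each monomial of $\phi$ is either always or never zero. Some monomial $a_J$ of $\phi$ is then never zero there. Fix $t_0\in J$. For $t\ne t_0$ choose $J'\subset J\setminus\{t,t_0\}$ of size $j-2$. On the progression,
\[
z^ta/z^{t_0}a=a_{J'\cup\{t\}}/a_{J'\cup\{t_0\}}
\]
is a quotient of exponential polynomials. Comparing with $a_{J'\cup\{t_0\}}$ and with $\phi$, we see that $(z^{t_0}a)^{j-1}$ and $(z^{t_0}a)^j$ are such quotients too. Hence so is $z^{t_0}a$, and then every $z^ta$. Since $t$ is arbitrary, $a\in\sQ$.

\medskip\noindent\emph{Second alternative: $\delta(\sN)$ is bounded.} Intersecting with an ideal that maximizes $\delta$ shows that some $e=Pa\ne0$ lies in every admissible ideal. We claim that $e$ has finite support. Suppose not.

Let $\sN_O$ and $\sN_o$ consist of the sequences $y$ such that, for some $n$, $y(N)$ is respectively $O$ or $o$ of $\max_{|t-N|\le n}|e(t)|$ as $|N|\to\infty$. The ideal $\sN_O$ is admissible. Multiplying \eqref{eq:local} by a suitable $Q$, we may assume $\phi_1,\phi_2\in\sN_O$.

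Take $g=ea_T$ of infinite support, by Lemma~\ref{lem:cluster}. The space $\{y:\Delta y\in\sF\}$ is finite--dimensional, so it is annihilated by a nonzero finite combination of evaluations at points of the support of $g$. This functional kills $\ker\Delta$. It therefore equals $\ell\circ\Delta$, where $\ell$ is a finite combination of evaluations, and $\ell$ kills $\sF$. Applying $\ell$ to \eqref{eq:split} gives, for some nonzero $P_1\in R$ and all large $|N|$,
\begin{equation}\label{eq:P1}
(P_1e)(N)=\ell(z^N\beta_N).
\end{equation}
Thus $P_1e\in\sN_o$. So $\sN_o$ is admissible, and $e\in\sN_o$. This forces $e$, and with it $g$, to decay faster than every exponential.

Suppose $e$ vanishes on a half--line, say a left one. Then so do $g$ and all elements of $\sF$. By \eqref{eq:split}, $\beta_N$ vanishes on $(-\infty,N-C']$ for a constant $C'$, so $\beta_N=0$ for large positive $N$. By \eqref{eq:P1} the right tail of $e$ is an exponential polynomial. It is therefore zero, a contradiction.

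So the support of $e$ is unbounded on both sides, and we may take $g$ with support unbounded below. Put $\varpi(n):=\sup_{t\ge n}(|e(t)|+|g(-t)|)>0$. By \eqref{eq:norm}, both $\|\Delta H_N\|_\infty$ and the values of $H_N$ within distance $L$ of $0$ and of $-N$ are $O(\varpi(N-L))$ as $N\to+\infty$. Solving the recurrence, we get for each fixed $s$
\[
|g(s)e(N+s)|+|g(s-N)e(s)|=O(\varpi(N-L)).
\]
Use this for one $s<-L$ with $g(s)\ne0$ and for one $s>L$ with $e(s)\ne0$. The result is $\varpi(n)=O(\varpi(n+1))$, which contradicts the decay of $e$ and $g$. This proves the claim, so $a$ is of \textsc{arma} type.
\end{proof}

\subsection{Two filters of \textsc{arma} type}

Suppose both filters are of \textsc{arma} type, with $a$ of infinite support. We show that $r=1$ and that we are in family (\textit{i}). After a time reversal, the right tail of $a$ is a nonzero exponential polynomial, with roots inside the unit disc.

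There is no finitely supported $\phi\ne0$ such that, for infinitely many $l$ and all sets $T$ of size $l$, one has $\sum_s\phi(s)a_T(s+n)=0$ for large $n$. Indeed, the roots of the tail of $a_T$ tend to zero as $l\to\infty$, so this fixed recurrence would force that tail to vanish. But $a$ is eventually nonzero along a progression, so for suitable $T$ the tail does not vanish.

This excludes Case~2, where a finitely supported $\phi=Pa$ would have the property just described. It also shows that the span of the $x_T$, over sets of a fixed size, contains no pair $(\phi,0)$ with $\phi\ne0$: multiply by a polynomial to make $\phi$ finitely supported, and use $\Lambda=0$ at good orders. Consequently $b$ has infinite support, and the generating functions of the pairs $x_{\{0,N\}}$, $N\ne0$, are proportional over the field of rational functions.

Let $A(x):=\sum a_tx^t$ and $B(x):=\sum b_tx^t$. Since $A(x)A(y)=\sum_Ny^N\sum_sa_{\{0,N\}}(s)(xy)^s$, there are rational functions $\varphi\ne0$ and $D$ such that
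\[
B(x)B(y)=\varphi(xy)A(x)A(y)+D(xy).
\]
If $D=0$, then $B/A$ has no zeros or poles in $\CC^*$, and we are in Case~2. So $D\neq0$. Write $(1:A:B)=(p_0:p_1:p_2)$ with polynomials having no common factor. The equation takes the symmetric form
\begin{equation}\label{eq:fe}
\sum_{i=0}^2\varphi_i(xy)\,p_i(x)\,p_i(y)=0,\qquad\varphi_i\ne0.
\end{equation}
Let $Z_i$ be the zero set of $p_i$ in $\CC^*$. By \eqref{eq:fe}, a common zero of two of the $p_i$ is a zero of the third, so the $Z_i$ are disjoint. We have $Z_0\ne\emptyset$ because $a$ has infinite support, and $Z_1\cup Z_2\ne\emptyset$ because we are in Case~1.

Put $\psi:=p_2/p_1$ and $\varphi=-\varphi_1/\varphi_2$. At $x_0\in Z_0$, the function $\psi(x)\psi(y)-\varphi(xy)$ vanishes to the same order in $x$ as $p_0$. In particular $\psi(x_0)\psi(y)=\varphi(x_0y)$, so the ratio of two points of $Z_0$ preserves $Z_1$ and $Z_2$. If $x_0$ were a multiple zero, differentiation would make $y\varphi'(y)/\varphi(y)$ constant. Then $\psi$ would be a monomial, which it is not.

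The same reasoning applies to every nonempty $Z_i$. So all these zeros are simple, and for distinct nonempty $Z_i,Z_l$ the stabilizer $\Gamma_l\subset\CC^*$ of $Z_l$ satisfies $|Z_i|\le|\Gamma_l|\le|Z_l|$. By symmetry these are equalities. Hence the nonempty $Z_i$ are cosets of one group of $m$--th roots of unity.

Thus $A$ and $B$ both have the form $x^n(c_0+c_1x^m)/(1-\rho x^m)$, with the same $m$ and $\rho$. By \eqref{eq:ar} we are in family (\textit{i}).

Suppose finally that $r\ge2$. We may then repeat the element $0$ of $T$, which replaces $\lambda$ by $\lambda^2$ in \eqref{eq:ar}. Eliminating the cumulants gives, for all good $k$,
\[
(\lambda'-\lambda)\Big[\lambda\lambda'+(\lambda+\lambda'-1)\frac{\rho^k}{1-\rho^k}\Big]=0.
\]
So $\lambda=\lambda'$ or $\{\lambda,\lambda'\}=\{0,1\}$. Either way we are in the excluded Case~2. \qed

\subsection{Reduction to a curve}\label{sec:curve}

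By Proposition~\ref{prop:dich}, and exchanging the models if necessary, we may now assume that $a\in\sQ$ has infinite support. Let $\lambda_1,\dots,\lambda_n$ be the roots of the exponential polynomials that describe $a$ and $b$, or the tails of $b$ if it is of \textsc{arma} type. Let $G$ be the Zariski closure of $\{(t,\lambda_1^t,\dots,\lambda_n^t):t\in\Z\}$ in $\CC\times(\CC^*)^n$. We write $G$ additively, regard $\Z$ as a subgroup, and denote the first coordinate by $\mathsf t$. Every half--line of integers is dense in $G$, and no prime divisor of $G$ is invariant under a nonzero integer.

Off a finite set, $a$ agrees with a rational function $f$ on $G$, and $f$ has a pole by (Q). Put $f_T:=\prod_{t\in T}f(\cdot+t)$. Let $S$ be the closed subgroup of those $\sigma\in G$ for which $f(\cdot+\sigma)=\chi(\sigma)f$ with a constant $\chi(\sigma)$. Extend the character $\chi$ to $G$.

\begin{lemma}
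The group $\cC:=G/S$ has dimension one.
\end{lemma}

\begin{proof}
Since $S$ preserves the poles of $f$, we have $\dim\cC\ge1$. Choose a polar prime divisor $D$ such that $D+t$ is not polar for any $t<0$. It suffices to show that $D$ lies in a coset of $S$.

If it does not, there are $p_1,p_2,p_3\in D$, in distinct cosets, at which all the $f(\cdot+t)$ with $t<0$ are regular. On any left half--line the sequences $t\mapsto f(p_i+t)$ are pairwise linearly independent. So there are linear combinations of translates of $f$, as far to the left as we like, with prescribed values at any two of the $p_i$. Multiplying $j-1\ge2$ of them, with disjoint index sets, we get $g_1,g_2,g_3$ with $g_i(p_l)=\mathbb{I}_{[i=l]}$. Each $g_i$ is a combination of the $f_T$ over sets of $j-1$ negative integers.

By Lemma~\ref{lem:local} and density, there is a nontrivial relation $\sum_iP_i(z)(fg_i)=0$. Normalize it so that the $P_i$ lie in $\CC[z^{-1}]$ and their constant terms $c_i$ are not all zero. The other terms are regular along $D$, hence so is $f\sum c_ig_i$. Then $\sum c_ig_i$ vanishes on $D$, which is false at one of the $p_i$.
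\end{proof}

Let $m$ be the number of components of $\cC$, let $\cC^0$ be the identity component, and put $\rho:=\chi(m)$. The function $f/\chi$ descends to $\cC$. There are two possibilities, with rational functions $F_0,\dots,F_{m-1}$ in each.

\emph{Hyperbolic case.} Here $\cC^0=\CC^*$, with a coordinate $w$ such that $q:=w(m)$ has $|q|\le1$, and $f(mt+i)=\rho^tF_i(q^t)$. The number $q$ is not a root of unity, and $a$ tends to zero at both ends, so $|q|<1$. If $F_i\neq0$ behaves like $w^{n_0}$ at $0$ and like $w^{n_\infty}$ at $\infty$, then $|\rho q^{n_0}|<1<|\rho q^{n_\infty}|$. So $F_i$ has more poles than zeros in $\CC^*$. In particular, if $f$ has only one pole on $\cC$ and it is simple, then after a shift, a rescaling and a change of $\rho$ by a power of $q$, the sequence $f$ is supported on $m\Z$ and
\begin{equation}\label{eq:onepole}
f(mt)=\frac{\rho^t}{1-\lambda q^t},\qquad|q|<|\rho|<1.
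\end{equation}
The parameters are real, because the reciprocal of this sequence is real and has two roots of different moduli.

\emph{Parabolic case.} Here $\cC^0=\CC$, with a coordinate such that $w(m)=1$, and $f(mt+i)=\rho^tF_i(t)$. Since $a$ is real and summable, $\rho=\pm1$ and $F_i(w)=O(w^{-2})$. So each nonzero $F_i$ has at least two poles, counted with multiplicity.

\medskip
A function on $G$ has \emph{weight $n$} if translation by $\sigma\in S$ multiplies it by $\chi(\sigma)^n$. Fix a one--parameter subgroup $\epsilon\mapsto\epsilon\be$ of $G$ that projects to $w=e^\epsilon$ or $w=\epsilon$. Laurent expansions and residues at $y\in G$ are taken along $y+\epsilon\be$. For weight zero they depend only on the image of $y$ in $\cC$.

Call $k$ \emph{resonant} if $\chi^k=1$ on $S$. This means $\rho^k\equiv1$ in the hyperbolic case and $\rho^k=1$ in the parabolic case. Over $\cC^0$ define a function $\cK$ of weight $-k$ as follows:
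\[
\begin{array}{l|cc}
&k\text{ resonant}&k\text{ not resonant}\\\hline
\text{hyperbolic}&w\theta'(w)/\theta(w)&\chi^{-k}\,\dfrac{\theta'(1)\,\theta(w\rho^{-k})}{\theta(\rho^{-k})\,\theta(w)}\\[2mm]
\text{parabolic}&\pi\cot\pi w&\chi^{-k}\,\pi/\sin\pi w
\end{array}
\]
Translation by $m$ subtracts $1$ from $\cK$ in the resonant hyperbolic case, and fixes it otherwise. Extend $\cK$ to $G$ so that translation by $1$ subtracts $1/m$, respectively fixes it. Its poles are simple and lie exactly over $\Z\subset\cC$, with residue $1$ at each integer. The decay of $f$ and the residue theorem give
\begin{equation}\label{eq:res}
\sum_{p\in\cC}\Res_p(\cK f_T)=0,\qquad|T|=k.
\end{equation}
The same holds with a translate of $\cK$ in place of $\cK$ and, for resonant $k$, with a constant.

\subsection{Cancellation of poles}

Say that $b$ is \emph{linked} if $b_t=\gamma f(t+h)$ off a finite set, for some $\gamma\in\CC^*$ and $h\in G$. If $b$ is not linked, it is of \textsc{arma} type, or it has its own function $f'$ and curve $\cC'$. In the last case we choose $\be$ to project nontrivially to $\cC'$ as well.

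\begin{lemma}\label{lem:sep}
Given $n$ distinct points of $\cC$, lifted to $G$, and $l\ge n(N+1)$, arbitrary Taylor polynomials of order $N$ at these points are attained by a linear combination of the $f_T$ with $|T|=l$. The elements of the sets $T$ may be taken arbitrarily large and far apart. When $\cC'$ is present, the same holds on $\cC\sqcup\cC'$, using on $\cC'$ the same combination of the $f'_T$.
\end{lemma}

\begin{proof}
On any half--line, the sequences $t\mapsto f(p+t)$ attached to distinct points are pairwise linearly independent. So are $f(p+t)$ and its derivative along $\be$. Both facts follow from density, the definition of $S$ and, on $\cC\sqcup\cC'$, the absence of a link. Arbitrarily far out, we can thus find a combination of translates that is nonzero at $p$ and vanishes at a given other point, and one with a simple zero at $p$. A product of $l$ such combinations, on mutually distant index sets, can be given any order at most $N$ at $p$ and order greater than $N$ at the other points. These products span all Taylor data.
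\end{proof}

Let
\[
\omega:=\kappa_k\cK-\kappa_k'\gamma^k\cK(\cdot-h).
\]
Here and in the following definitions, \emph{terms involving $b$ or $h$ are omitted if $b$ is not linked}. We have $\omega(\cdot+1)=\omega+\eta$ for a constant $\eta$, which is zero except possibly in the resonant hyperbolic case.

For a multiset $T$, let $U_T$ be the family of principal parts of weight $|T|-k$ obtained from $\omega f_T$ by two corrections. At each integer $s$, subtract a simple pole with residue $\kappa_ka_T(s)$. At each $s+h$, add a simple pole with residue $\kappa_k'\gamma^{k-|T|}b_T(s)$.

Let $Z\subset\cC$ be the finite set consisting of the poles of $f$, the integers $s$ with $a_s\ne f(s)$, and the points $s+h$ with $b_s\ne\gamma f(s+h)$. Then $U_T$ is supported on $Z-T$. At points outside $Z-T'$, the principal parts $U_{T\cup T'}$ and $U_Tf_{T'}$ agree. For $|T|=k$, equation \eqref{eq:res} gives
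\begin{equation}\label{eq:sumU}
-\sum_{p\in\cC}\Res_pU_T=\begin{cases}\Lambda(T)&\text{if $b$ is linked},\\ \kappa_k\sum_sa_T(s)&\text{otherwise}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:cancel}
For all large $k$ we have $\eta=0$, and $U_{\{0\}}=0$ after subtracting from $\omega$ a constant, which is zero unless $k$ is resonant. With this new $\omega$, for each multiset $T_0$ with multiplicities at most $r$, we have $U_{T_0}=0$ for all large $k$.
\end{proposition}

\begin{proof}
Write $U:=U_{\{0\}}$ and $U^y:=U-\eta\,\mathsf t(y)f$, so that $U_{\{t\}}=U^t(\cdot+t)$. When $t_1<\dots<t_k$ are far apart, $\sum_p\Res_pU_{\{t_1,\dots,t_k\}}$ is the value at $(t_1,\dots,t_k)$ of the rational function
\[
\Psi(y_1,\dots,y_k):=\sum_{i=1}^k\ \sum_{p\in Z-y_i}\Res_p\Big[U^{y_i}(\cdot+y_i)\prod_{l\ne i}f(\cdot+y_l)\Big].
\]
Such tuples are dense in $G^k$. By \eqref{eq:sumU} and $1$--equivalence, $\Psi=0$ if $b$ is linked. If $\cC'$ is present, $\Psi$ equals the analogous function $\Psi'$ for $b$. If $b$ is of \textsc{arma} type, $\Psi$ is regular on $G^k$: split $\sum_sb_T(s)$ at the points $-t_i$ to see that it is an exponential polynomial in $t_1,\dots,t_k$.

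Fix $p_2\in G$ over a pole of $f$, and let $p_1\in G$ be any point over $Z$. Let $n$ be the larger of the pole orders of $f$ and $U^{p_2}$ at $p_2$. Let $\alpha$ and $\beta$ be their respective coefficients of order $-n$, which are not both zero.

Set $y_1=p_1+\epsilon\be$ and $y_2=p_2$, and take a linear combination of the identity for $\Psi$ over distant integers $y_3,\dots,y_k$. This replaces $\prod_{l\ge3}f(\cdot+y_l)$ by a function $\Phi$. By Lemma~\ref{lem:sep} we can arrange that $\Phi(x\be)=x^{n-1}+O(x^n)$, and that $\Phi$ vanishes to high order at the other points of $(Z-p_1)\cup(Z-p_2)$ and at all corresponding points of $\cC'$. The number of points and the order required are bounded independently of $k$ and $p_1$, so this is possible for all large $k$.

The terms with $i\ge3$ are then regular at $\epsilon=0$, and so are the contributions of all the points where $\Phi$ vanishes to high order. What remains is
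\[
\Res_{x=-\epsilon}\big[U^{y_1}(y_1+x\be)f(p_2+x\be)\Phi(x\be)\big]+\Res_{x=0}\big[f(y_1+x\be)U^{p_2}(p_2+x\be)\Phi(x\be)\big],
\]
which must be regular too. The sum of the residues of the first bracket at $x=-\epsilon$ and at $x=0$ is an integral over a fixed circle, hence regular. It follows that $\beta f(y_1)-\alpha U^{y_1}(y_1)$ is regular at $\epsilon=0$.

Taking $p_1$ over a pole of $f$ shows that $\alpha\ne0$. So with $c:=\beta/\alpha$, the expression $U-(c+\eta\,\mathsf t)f$ has no pole at any $p_1$. If $\eta\ne0$ we are in the hyperbolic case, where the factor $\CC$ of $G$ lies in $S$. Moving $p_1$ along that factor changes only $\mathsf t$, which is a contradiction. So $\eta=0$. Comparing the weights $1-k$ and $1$ shows that $c=0$ unless $k$ is resonant. Replacing $\omega$ by $\omega-c$ preserves \eqref{eq:sumU} and makes $U=0$. When $\cC'$ is present, we do the same for $b$.

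Now apply \eqref{eq:sumU} to $T_0\cup T'$, where the $k-|T_0|$ elements of $T'$ are large and far apart. Its left side reduces to
\[
-\sum_{p\in Z-T_0}\Res_p(U_{T_0}f_{T'}).
\]
By $r$--equivalence this is zero if $b$ is linked, and it equals the analogous sum on $\cC'$ if that curve is present. If $b$ is of \textsc{arma} type, it is eventually an exponential polynomial in $\max T'$. As a function of that variable it is also a finite combination of translates and derivatives of $f$, so it vanishes by (Q) and density. In every case Lemma~\ref{lem:sep} gives $U_{T_0}=0$ for large $k$.
\end{proof}

\subsection{End of the proofs of Theorems~\ref{thm:one} and~\ref{thm:two}}\label{sec:end}

Below, $k$ is large. Since $\eta=0$, the zeros and poles of $\omega$ descend to $\cC/\Z$, which is $\CC^*/q^\Z$ or $\CC/\Z$. Let $\sD$ be the image there of the polar divisor of $f$, with multiplicities added. Let $o$ and $o'$ be the classes of $0\in G$ and of $h$.

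Suppose the class of $p$ has multiplicity $n\ge1$ in $\sD$. Let $T_0$ contain $r$ times each $t$ such that $p+t$ is a pole of $f$. Then $f_{T_0}$ has a pole of order $rn$ at $p$, and Proposition~\ref{prop:cancel} yields
\begin{equation}\label{eq:ord}
\operatorname{ord}_p\omega\ge\begin{cases}rn-1&\text{if the class of $p$ is $o$ or $o'$},\\ rn&\text{otherwise}.\end{cases}
\end{equation}

We first note a consequence.
\begin{itemize}
\item[(P)] \emph{Suppose $o'$ is absent or equal to $o$, and $\omega$ has a pole at $o$. Then we are in the hyperbolic case, $r=1$, and $\sD$ is the single point $\rho^k\not\equiv1$. In particular this cannot occur for both $k$ and $2k$.}
\end{itemize}
Indeed, by \eqref{eq:ord} we have $o\notin\sD$, and $\omega$ vanishes on $r\sD$. In the parabolic case $\omega$ has at most one zero, while $\deg\sD\ge2$. In the hyperbolic case $\eta=0$ forces $k$ to be nonresonant, and then the only zero of $\omega$ is the simple zero $\rho^k$.

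If $b$ were not linked, a good $k$ would contradict (P). So $b$ is linked, and in particular it has infinite support. Three cases remain.

\medskip\noindent\emph{Case A: $o'=o$ and the shocks differ.} When $o'=o$ we may pass to a copy of $(b,v)$ and take $h=0$ and $\gamma=1$. Suppose that $u$ and $v$ then have different laws. By Lemma~\ref{lem:cum}, $\kappa_k\ne\kappa_k'$ for infinitely many $k$, so (P) applies and $f$ has no pole on $\Z$. The equation $U_{\{0\}}=0$ reads
\[
\kappa_k\big(a_s-f(s)\big)=\kappa_k'\big(b_s-f(s)\big),\qquad s\in\Z.
\]
If $k$ is good, (P) shows that the two cumulants are equal and nonzero at one of the orders $k$ and $2k$. Hence $a=b$, and an order at which the cumulants differ gives $a=f$ on $\Z$. By \eqref{eq:onepole} this is family (\textit{ii}) with $\lambda'=\lambda$, and $r=1$.

\medskip\noindent\emph{Case B: $o'=o$ and $u\eqd v$.} With the same normalization, $a\ne b$ and $\omega$ is constant. The equation $U_{\{0\}}=0$ gives $\omega\Res_sf=\kappa_k(a_s-b_s)$. So whenever $\kappa_k\ne0$, we have $\omega\ne0$ and $k$ is resonant. By \eqref{eq:ord}, $r=1$ and $\sD$ is the single point $o$.

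Thus $f$ has the form \eqref{eq:onepole} with $\lambda=1$, and $a_s=b_s$ for $s\ne0$. Lemma~\ref{lem:cum}, applied to $\rho\in\CC^*/q^\Z$, shows that $\rho^2=q$ and that $u$ is symmetric. For $t\ne0$, the equation $U_{\{0,t\}}=0$ at the point $0$ gives $(a_0-b_0)(f(t)-a_t)=0$. This is family (\textit{iv}).

\medskip\noindent\emph{Case C: $o'\ne o$.} For good $k$, the function $\omega$ has poles at $o$ and $o'$, so neither point lies in $\sD$. Then $U_{\{0\}}=0$ gives $a=f$ and $b=\gamma f(\cdot+h)$ on all of $\Z$. For every large $k$, the function $\omega$ vanishes on $r\sD$. Shifting $b$, we take $h$ over $\cC^0$.

In the hyperbolic case a nonzero $\omega$ has at most two zeros, so $r\deg\sD\le2$. If $r\deg\sD=1$, then \eqref{eq:onepole} gives family (\textit{ii}). Otherwise let $w_1,w_2$ be the poles of the $F_i$, each listed $r$ times its multiplicity. By Abel's theorem,
\[
w_1w_2/w(h)\equiv\rho^k\qquad\text{whenever }(\kappa_k,\kappa_k')\ne(0,0).
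\]
Comparing a good $k$ with $2k$ gives $w(h)\equiv w_1w_2$, so all these orders are resonant. We shift $b$ again so that $w(h)=w_1w_2$. By Lemma~\ref{lem:cum}, $\rho^2\equiv1$, and $u$ is symmetric unless $\rho\equiv1$. Multiplying $\chi$ by a character of $\cC$, we arrange that $\rho^2$ is $1$ or $q$.

The condition $\eta=0$ now says that $\kappa_k=\gamma^k\kappa_k'$ for all large $k$, hence for all $k\ge2$. So $\gamma$ is real, and after passing to a copy we have $u\eqd v$ and
\[
b_{mt+i}=\chi(h)\,\rho^tF_i(w_1w_2q^t).
\]
Over $\cC^0$ a character is determined by its value at $m$. Thus $\chi(h)=1$ if $\rho=1$, $\chi(h)=\pm1$ if $\rho=-1$, and $\chi(h)^2=w_1w_2$ if $\rho^2=q$. In the last two cases the sign is immaterial, by symmetry of $v$. For $r=1$ this is family (\textit{iii}). For $r=2$, the function $f$ has the form \eqref{eq:onepole} with $\rho^2=q$ and $w_1=w_2=1/\lambda$, so $b_t=\pm a_{-t}$. This is the pair in Theorem~\ref{thm:two}.

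In the parabolic case a nonzero $\omega$ again has at most two zeros. So $r=1$, and after a shift and a rescaling only $F_0(w)=1/[(w-w_1)(w-w_2)]$ is nonzero. Since $a$ and $b$ are real, $1/F_0$ is a real polynomial, and $w(h)$ and $\gamma\chi(h)$ are real. We pass to a copy with $\gamma\chi(h)=1$, and write $h$ for $w(h)$.

If $\rho^k=1$, then $\omega$ is the function \eqref{eq:cot}, which gives the condition in family (\textit{v}). If $\rho^k=-1$, then $\chi^k\omega=\pi\kappa_k/\sin\pi w-\pi\kappa_k'/\sin\pi(w-h)$. This has at most one zero modulo $\Z$ unless $\kappa_k=\kappa_k'=0$. Lemma~\ref{lem:cum} extends both conclusions to all $k\ge2$.

\medskip
All cases are now covered. The value $r=2$ occurred only for the pair in Theorem~\ref{thm:two}, and $r\ge3$ did not occur. \qed

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:arma}]
The filters in families (\textit{ii})--(\textit{v}) lie in $\sQ$ and have infinite support. By (Q), they neither vanish on a half--line nor are of \textsc{arma} type. Those in family (\textit{i}), and their time reversals, have the excluded form.
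\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Call a filter of infinite support \emph{exceptional} if, for some shocks, its model is not identified by one draw. We claim that the exceptional members of a finite--dimensional space of filters lie in countably many subspaces of dimension at most two.

The members of \textsc{arma} type have a common denominator. This leaves countably many choices of $(m,\rho,n)$ in $x^n(c_0+c_1x^m)/(1-\rho x^m)$. The members in $\sQ$ are rational functions on one group $G$, with poles bounded by one divisor. This leaves countably many choices of $S$, $\chi$ and the polar divisor on $\cC$. Given these, $f$ is determined by its principal parts, by (Q). By Section~\ref{sec:end}, an exceptional filter either equals $f$ with $\deg\sD\le2$, or has $\deg\sD=1$ and one free value at the pole. The claim follows.

Let the competing process have coefficients $\nu_t'$ and shocks $v$. Its mean is $\bar\xi$, the law of $X_{10}$. For bounded Borel $\psi$, put $a^\psi_t:=\int\psi\,d\nu_t$ and $b^\psi_t:=\int\psi\,d\nu_t'$. Comparing the joint cumulants of the $\psi(X_{1t})$ shows that $\Lambda$ vanishes on sets for these two filters. If $a^\psi$ has infinite support and is not exceptional, then $b^\psi\neq0$ by the remark after Theorem~\ref{thm:one}, and $b^\psi=\gamma z^na^\psi$ with $\gamma v\eqd u$. There are countably many such pairs $(\gamma,n)$.

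Let $V$ be any finite--dimensional real space of test functions whose image under $\psi\mapsto a^\psi$ has dimension at least three and contains a filter of infinite support. It is not a countable union of proper subspaces, so one pair $(\gamma,n)$ serves for all $\psi\in V$. That pair is determined by any single nonzero $a^\psi$, so it does not change when $V$ is enlarged. Hence $\nu_t'=\gamma\nu_{t+n}$ for all $t$ and $\gamma v\eqd u$, and the latent laws coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The set $\Theta$ is compact for the $\ell^1$ and weak topologies, and the law of $(\pi_t)$ is continuous in $\vartheta$. The sequence $(Y_t)$ is distributed as a factor of an iid sequence, so it is ergodic. Hence, almost surely, every limit point of $\widehat\vartheta_n$ reproduces all the moments $\E\prod_{t\in T_i}\pi_t$.

Such a limit point has the true mean. By the remark after Theorem~\ref{thm:one} it is nondegenerate, so its model is $1$--equivalent to $(a,u)$ and is therefore a copy. This proves the first assertion. For the second, the conditional expectation of a continuous function of $\pi_{l+1}$ is a ratio of two expectations of continuous functions of $(\pi_1,\dots,\pi_{l+1})$.
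\end{proof}

\end{appendices}

\end{document}
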